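# A Short Proof of the Convergence of the Steepest Descent Method for Forward-Backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Cvitanić and Zhang for the steepest descent method. As in their work, the Forward-Backward SDE is one dimensional, its coefficients are bounded and smooth, the forward equation has no drift, and the generator does not depend on $Z$. The method brings the terminal error below $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$, both in continuous time and on every sufficiently fine uniform grid. The original proof rests on a global well-posedness theorem for FBSDEs with random coefficients. We replace that theorem by two applications of Itô's formula and Gronwall's inequality, and we treat continuous and discrete time together. The same estimate bounds the distance to the true solution. No PDE is used, and the diffusion may degenerate.

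**Keywords:** Forward-Backward SDEs, steepest descent method, adjoint equation, a posteriori estimate, rate of convergence.

**Mathematics Subject Classification.** Primary: 60H35; Secondary: 60H10, 65C30.

## 1 Introduction

A coupled Forward-Backward SDE (FBSDE) cannot be simulated directly, because each of its two equations needs the solution of the other. Cvitanić-Zhang [4] proposed a way around this for the one dimensional system

$$
\begin{cases}
X_t=x+\displaystyle\int_0^t\sigma(s,X_s,Y_s)\,dW_s;\\[2mm]
Y_t=g(X_T)+\displaystyle\int_t^Tf(s,X_s,Y_s)\,ds-\int_t^TZ_s\,dW_s,
\end{cases}\tag{1.1}
$$

where $T>0$ is arbitrary. They regard $(Y_0,Z)$ as a control, run both equations forward, and minimize $V=\frac12E|Y_T-g(X_T)|^2$ by steepest descent. Their main theorem says that $V\le\varepsilon^2$ after at most $C_1\varepsilon^{-C_2}$ steps, both in continuous time [4, Theorem 2.5] and for a scheme with $\varepsilon^{-2}$ time steps [4, Theorem 3.5]. They also show that $V$ controls the distance to the solution [4, Theorems 2.1 and 3.1].

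The same cost is minimized in the deep BSDE method of E-Han-Jentzen [5]. Error bounds in terms of the cost are now available in several settings: see Bender-Steiner [3] for decoupled equations, Han-Long [8] for weakly coupled ones, and Bender-Flierl [2] for strongly coupled ones whose PDE has a smooth solution. These bounds do not say that a descent method makes the cost small. We know of no proof of the convergence theorem of [4] other than the original one.

The difficult point is to bound the gradient of $V$ from below. This is an a priori estimate for a linear FBSDE with random coefficients, which [4] takes from the well-posedness theory of Zhang [16], [17]. That theory starts from Antonelli's small time solutions [1]. It bounds the ratio of the backward to the forward component, using stopping times and a change of measure, and then pastes the local solutions together. Ma-Wu-Zhang-Zhang [13] recover the estimate from their theory of decoupling fields and characteristic BSDEs.

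In this paper we prove all four theorems of [4] quoted above, for the same algorithm, without those theories. Our main observation is the following. Once its martingale part is subtracted, the forward component of the adjoint FBSDE is an absolutely continuous process $A$. Then $|A|$ has no local time, and the backward component can be compared directly with a deterministic multiple of $|A|$. No ratio is formed and no coupled equation has to be solved.

This estimate shows that the linearization $\mathcal L$ of the terminal error is invertible, and the rest follows quickly. One descent step multiplies the terminal error by the contraction $I-\lambda\mathcal L\mathcal L^*$, up to a Taylor remainder. So we need not compare the adjoint equations of different controls, as is done in [4, Lemmas 2.4 and 3.4]. The time discretization only adds one term to the remainder. Finally, the bound on $\mathcal L^{-1}$ gives the error estimate, for which [4] uses a quasilinear PDE.

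Several ingredients are borrowed. The algorithm, the adjoint equations, the tracking of fourth moments and the final count of steps are from [4]. The multiplier $\ell$ in §2.3 is modelled on the Lipschitz bound in [16], [17] and the dominating ODEs in [13]. Squaring a positive part is a familiar way to prove comparison theorems (see, e.g., [6]), and Liang-Lyons-Qian [11] also work with the finite variation part of a BSDE. We use the classical method of continuity [7, §5.2], which Hu-Peng [10] applied to monotone FBSDEs. The operator $I-\lambda\mathcal L\mathcal L^*$ is the usual one in the analysis of the Landweber iteration (see [9]), and deducing a rate from a lower bound on the gradient goes back to Polyak [14].

We do not reprove the general results of [13], [16], [17]. Also, as in [4], all processes are scalar and conditional expectations are taken to be exact. The following assumption, which is weaker than that of [4], is always in force.

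**Assumption 1.1** *The functions $\sigma,f,g$ are bounded and differentiable in $(x,y)$. Their first derivatives in $(x,y)$ are bounded, and Lipschitz in $(x,y)$ uniformly in $t$. Moreover, $\sigma$ and $f$ are $\frac12$-Hölder in $t$, uniformly in $(x,y)$.*

Let $\Lambda\ge1$ be a common bound for all these quantities. Generic constants $C,c>0$ depend only on $T$ and $\Lambda$. The proofs use only textbook stochastic calculus and Hilbert space theory.

In §2 we study the linearized problem and prove the key estimate. In §3 we prove the error estimate and the convergence theorem, and in §4 we draw the consequences for (1.1).

## 2 The Linearized Problem

Let $\{\mathcal F_t\}$ be the augmented filtration of the Brownian motion $W$. Write $E_t\triangleq E\{\cdot|\mathcal F_t\}$ and $L^p\triangleq L^p(\mathcal F_T)$, with norm $\|\cdot\|_p$. We write $\|\cdot\|$ for the norm of $L^2$ and for the operator norm on $L^2$. Let $S^p$ and $H^p$ be the spaces of continuous adapted and of progressively measurable processes, respectively, with norms

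$$
\|\varphi\|_{S^p}\triangleq\Big\|\sup_{t\le T}|\varphi_t|\Big\|_p;\qquad
\|\varphi\|_{H^p}\triangleq\Big\|\Big(\int_0^T|\varphi_t|^2dt\Big)^{1/2}\Big\|_p .
$$

A parameter $h$ describes the time grid. In *continuous time*, $h=0$ and $\pi(t)\triangleq t$. In *discrete time*, $h=T/n$, $t_i\triangleq ih$, and $\pi(t)\triangleq t_i$ for $t\in[t_i,t_{i+1})$. We denote the process $\varphi_{\pi(t)}$ by $\varphi_\pi$. No constant depends on $h$.

### 2.1 The Linear Equation

We first record two standard estimates.

**Lemma 2.1** *(i) Let $p\in\{2,4\}$, $\eta\in L^p$, $\mathcal X_t=\int_0^t\alpha_sdW_s$ and $\mathcal Y_t=E_t\eta-\int_0^t\beta_sds$. If*

$$|\alpha_t|+|\beta_t|\le C\sup_{s\le t}\big[|\mathcal X_s|+|\mathcal Y_s|\big]+|\rho_t|,$$

*then $\|(\mathcal X,\mathcal Y)\|_{S^p}\le C[\|\eta\|_p+\|\rho\|_{H^p}]$.*

*(ii) If $\varphi_t=E_t\eta+\int_0^t\beta_sds$, then $\|\varphi-\varphi_\pi\|_{H^2}\le C\sqrt h\,[\|\eta\|+\|\beta\|_{H^2}]$.*

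*Proof.* (i) After localization, the Doob and Burkholder-Davis-Gundy (BDG) inequalities show that $m(t)\triangleq E\sup_{s\le t}[|\mathcal X_s|+|\mathcal Y_s|]^p$ satisfies $m(t)\le C[\|\eta\|_p^p+\|\rho\|_{H^p}^p+\int_0^tm(s)ds]$. Apply Gronwall's inequality.

(ii) Let $h>0$. For $t\in[t_i,t_{i+1})$,

$$E|\varphi_t-\varphi_{t_i}|^2\le2\|E_{t_{i+1}}\eta-E_{t_i}\eta\|^2+2hE\int_{t_i}^{t_{i+1}}|\beta_s|^2ds .$$

Integrate in $t$ and sum over $i$. ■

In the rest of this section, $\sigma_1,\sigma_2,f_1,f_2$ are arbitrary progressively measurable processes and $g_1$ is an arbitrary $\mathcal F_T$-measurable random variable, all bounded by $\Lambda$. They will play the roles of $\sigma_x,\sigma_y,f_x,f_y,g'$. For $\eta\in L^2$, solve the forward SDE

$$
\begin{cases}
\nabla X_t=\displaystyle\int_0^t[\sigma_1\nabla X_s+\sigma_2\nabla Y_s]\,dW_s;\\[2mm]
\nabla Y_t=E_t\eta-\displaystyle\int_0^t[f_1\nabla X_s+f_2\nabla Y_s]\,ds;
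\end{cases}
\qquad\text{and set}\quad \mathcal L\eta\triangleq\nabla Y_T-g_1\nabla X_T. \tag{2.1}
$$

By Lemma 2.1 (i), $\mathcal L$ is a linear operator on $L^2$ with $\|\mathcal L\|\le C$. It does not depend on $h$.

Suppose that $(\Delta X,\Delta Y)$ solves (2.1) with processes $\rho^1,\rho^2$ added to the two integrands. Applying Lemma 2.1 (i) to $(\Delta X-\nabla X,\Delta Y-\nabla Y)$ gives

$$
\|\Delta Y_T-g_1\Delta X_T-\mathcal L\eta\|\le C\|\rho\|_{H^2},\qquad\rho\triangleq(\rho^1,\rho^2). \tag{2.2}
$$

### 2.2 The Adjoint Processes

For $r\in L^2$, consider the BSDE

$$
\begin{cases}
\bar Y_t=r-\displaystyle\int_t^T[f_2\bar Y_{\pi(s)}+\sigma_2\tilde Z_s]\,ds-\int_t^T\bar Z_s\,dW_s;\\[2mm]
\tilde Y_t=g_1r+\displaystyle\int_t^T[f_1\bar Y_{\pi(s)}+\sigma_1\tilde Z_s]\,ds-\int_t^T\tilde Z_s\,dW_s.
\end{cases}\tag{2.3}
$$

There is a constant $h_0>0$ such that, for $h\le h_0$, it has a unique solution, and

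$$
\|(\bar Y,\tilde Y)\|_{S^p}+\|(\bar Z,\tilde Z)\|_{H^p}\le C\|r\|_p,\qquad p=2,4. \tag{2.4}
$$

This is the usual Picard argument. Take an interval of length at most $\delta\le 1$, whose endpoints are grid points if $h>0$. On it, the $ds$-integrals of the absolute values of the two drifts have $L^p$ norm at most $C\sqrt\delta\,[\|\bar Y\|_{S^p}+\|\tilde Z\|_{H^p}]$. By the Doob and BDG inequalities, the Picard map on this interval is a $\frac12$-contraction of $S^p\times H^p$ for a small constant $\delta$. If $h\le\delta/2$, at most $1+2T/\delta$ such intervals cover $[0,T]$, and (2.4) follows.

Denote

$$\Gamma\triangleq\bar Y_0+\int_0^T\bar Z_t\,dW_t.$$

**Lemma 2.2** *For $h\le h_0$ we have $\|\Gamma-\mathcal L^*r\|\le C\sqrt h\,\|r\|$. In particular, $\Gamma=\mathcal L^*r$ when $h=0$.*

*Proof.* Let $\eta=E\eta+\int_0^T\zeta_tdW_t\in L^2$. By Itô's formula, the drift of $\bar Y\nabla Y-\tilde Y\nabla X$ is

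$$\bar Z\zeta+(\bar Y_\pi-\bar Y)(f_1\nabla X+f_2\nabla Y).$$

The stochastic integral has mean zero, since its integrand is a sum of products of an $S^2$ and an $H^2$ process. Hence

$$E\{r\,\mathcal L\eta\}-E\{\Gamma\eta\}=E\int_0^T(\bar Y_{\pi(t)}-\bar Y_t)(f_1\nabla X_t+f_2\nabla Y_t)\,dt.$$

By Lemma 2.1 and (2.4), the right side is at most $C\sqrt h\,\|r\|\,\|\eta\|$ in absolute value. ■

### 2.3 The Key Estimate

**Theorem 2.3** *The operator $\mathcal L$ is invertible on $L^2$, and $\|\mathcal L^{-1}\|\le C$.*

*Proof.* Fix $r\in L^2$ and solve (2.3) with $h=0$, so that $\Gamma=\mathcal L^*r$. Split $\bar Y=M+A$, where

$$M_t\triangleq E_t\Gamma;\qquad A_t\triangleq\int_0^t[f_2\bar Y_s+\sigma_2\tilde Z_s]\,ds,$$

and write $d\tilde Y_t=B_tdt+\tilde Z_tdW_t$. Then $E|M_t|^2\le\|\Gamma\|^2$, $r=\Gamma+A_T$, and

$$
|A'_t|,\ |B_t|\le\Lambda\big[|A_t|+|M_t|+|\tilde Z_t|\big];\qquad|\tilde Y_T|\le\Lambda\big[|A_T|+|\Gamma|\big]. \tag{2.5}
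$$

The stochastic integrals below have mean zero for the same reason as in Lemma 2.2.

*Step 1.* We show that, for some constant $C_*$ and all $t$,

$$
E|\tilde Y_t|^2\le C_*\big[E|A_t|^2+\|\Gamma\|^2\big]. \tag{2.6}
$$

Let $\ell(t)\triangleq(1+\Lambda)e^{\Lambda(T-t)}-1$, so that $\ell(T)=\Lambda$ and $\ell'=-\Lambda(1+\ell)$. For either choice of sign, set

$$U_t\triangleq\pm\tilde Y_t-\ell(t)|A_t|.$$

The process $|A|$ is absolutely continuous, and its derivative is at most $|A'|$. Thus $dU_t=\nu_tdt\pm\tilde Z_tdW_t$, where, by (2.5) and with $\Lambda_1\triangleq\Lambda(1+\ell(0))$,

$$
\nu\ \ge\ -\Lambda(1+\ell)\big[|A|+|M|+|\tilde Z|\big]-\ell'|A|\ \ge\ -\Lambda_1\big[|M|+|\tilde Z|\big].
$$

The terms in $|A|$ have cancelled. By Itô's formula, which is valid for the function $u\mapsto(u^+)^2$, the drift of $(U^+)^2$ is

$$\mathbf 1_{\{U>0\}}\big[2U\nu+|\tilde Z|^2\big]\ \ge\ -2\Lambda_1^2(U^+)^2-|M|^2 .$$

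Since $U_T\le\Lambda|\Gamma|$, we obtain

$$E(U_t^+)^2\le(\Lambda^2+T)\|\Gamma\|^2+2\Lambda_1^2\int_t^TE(U_s^+)^2ds .$$

Gronwall's inequality gives $E(U_t^+)^2\le C\|\Gamma\|^2$. As $\pm\tilde Y\le\ell(0)|A|+U^+$, the two choices of sign together give (2.6).

*Step 2.* We show that

$$\|r\|\le C\|\mathcal L^*r\|. \tag{2.7}$$

Set $\Phi\triangleq(C_*+1)|A|^2-|\tilde Y|^2$, so that $\Phi_0\le0$. By (2.5) and Young's inequality, the drift of $\Phi$ is

$$2(C_*+1)AA'-2\tilde YB-|\tilde Z|^2\ \le\ C\big[|A|^2+|\tilde Y|^2+|M|^2\big].$$

Using (2.6) on both sides, we get

$$E|A_t|^2-C_*\|\Gamma\|^2\ \le\ E\Phi_t\ \le\ C\int_0^t\big[E|A_s|^2+\|\Gamma\|^2\big]ds .$$

Gronwall's inequality gives $\|A_T\|\le C\|\Gamma\|$. Since $r=\Gamma+A_T$, this proves (2.7).

*Step 3.* For $\theta\in[0,1]$, let $\mathcal L_\theta$ be the operator obtained by multiplying all five coefficients by $\theta$. Then $\mathcal L_0=I$, $\mathcal L_1=\mathcal L$, and $\|\mathcal L_\theta-\mathcal L_{\theta'}\|\le C|\theta-\theta'|$ by (2.2) and Lemma 2.1 (i). Estimate (2.7) holds for every $\mathcal L_\theta$ with the same constant. So if $\mathcal L_\theta$ is invertible, then $\|\mathcal L_\theta^{-1}\|=\|(\mathcal L_\theta^*)^{-1}\|\le C$, and the Neumann series shows that $\mathcal L_{\theta'}$ is invertible for $|\theta'-\theta|\le c$. We reach $\theta=1$ from $\theta=0$ in finitely many steps. ■

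By the theorem, the self-adjoint operator $\mathcal L\mathcal L^*$ has its spectrum in $[\kappa,\kappa^{-1}]$, for some $\kappa\in(0,1]$ depending only on $T$ and $\Lambda$. Therefore

$$
\|I-\lambda\mathcal L\mathcal L^*\|\le1-\kappa\lambda,\qquad0\le\lambda\le\kappa. \tag{2.8}
$$

## 3 The Steepest Descent Method

### 3.1 The Control Problem

By martingale representation, a control $(y,z)\in\mathbb R\times H^2$ can be identified isometrically with the random variable

$$\xi\triangleq y+\int_0^Tz_t\,dW_t\in L^2 .$$

Its state $\Theta^\xi_t\triangleq(t,X^\xi_t,Y^\xi_t)$ is defined by

$$
X^\xi_t=x+\int_0^t\sigma(\Theta^\xi_{\pi(s)})\,dW_s;\qquad
Y^\xi_t=E_t\xi-\int_0^tf(\Theta^\xi_{\pi(s)})\,ds. \tag{3.1}
$$

This is [4, (2.1)] when $h=0$, and the Euler scheme [4, (3.1)] when $h>0$. Denote

$$R_h(\xi)\triangleq Y^\xi_T-g(X^\xi_T);\qquad V_h(\xi)\triangleq\tfrac12\|R_h(\xi)\|^2 .$$

The solutions of (1.1) in $S^2\times S^2\times H^2$ correspond to the zeros of $R_0$. Since $f$ and $g$ are bounded,

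$$|R_h(\xi)-\xi|\le C\quad\text{a.s.} \tag{3.2}$$

We first check that the cost controls the error.

**Theorem 3.1** *Let $(X,Y,Z)\in S^2\times S^2\times H^2$ solve (1.1). For every $h$ and every control $\xi=(y,z)$,*

$$E\Big\{\sup_{t\le T}\big[|X_t-X^\xi_t|^2+|Y_t-Y^\xi_t|^2\big]+\int_0^T|Z_t-z_t|^2dt\Big\}\le C\,[V_h(\xi)+h].$$

*Proof.* Let $\xi^*\in L^2$ be any control, and let $\Theta^*=(t,X^*,Y^*)$ be its state in continuous time. Denote $\Delta X\triangleq X^\xi-X^*$ and $\Delta Y\triangleq Y^\xi-Y^*$. Take for $\sigma_1,\sigma_2,f_1,f_2$ the averages of $\sigma_x,\sigma_y,f_x,f_y$ over the segment from $\Theta^*_t$ to $\Theta^\xi_t$, and for $g_1$ the average of $g'$ between $X^*_T$ and $X^\xi_T$. Then

$$R_h(\xi)-R_0(\xi^*)=\Delta Y_T-g_1\Delta X_T,$$

and $(\Delta X,\Delta Y)$ solves (2.1) with $\eta=\xi-\xi^*$ and the additional terms

$$\rho^1=\sigma(\Theta^\xi_\pi)-\sigma(\Theta^\xi);\qquad\rho^2=f(\Theta^\xi_\pi)-f(\Theta^\xi).$$

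Lemma 2.1 (ii), applied to $X^\xi-x$ and $Y^\xi$, gives $\|\rho\|_{H^2}\le C\sqrt h\,[1+\|\xi\|]$. Now (2.2), Theorem 2.3 and Lemma 2.1 (i) yield

$$
\|\xi-\xi^*\|+\|(\Delta X,\Delta Y)\|_{S^2}\le C\|R_h(\xi)-R_0(\xi^*)\|+C\sqrt h\,[1+\|\xi\|]. \tag{3.3}
$$

Choose $\xi^*=Y_0+\int_0^TZ_tdW_t$, for which $R_0(\xi^*)=0$, and note that $\|\xi\|\le\|R_h(\xi)\|+C$ by (3.2). ■

### 3.2 The Descent Direction

Let $h\le h_0$ and fix $\xi\in L^4$. Then $r\triangleq R_h(\xi)\in L^4$ by (3.2). In (2.1) and (2.3) we now take

$$(\sigma_1,\sigma_2,f_1,f_2)\triangleq(\sigma_x,\sigma_y,f_x,f_y)(\Theta^\xi_\pi);\qquad g_1\triangleq g'(X^\xi_T).$$

Then (2.3) is the adjoint equation [4, (2.5)] when $h=0$, and at the grid points it is [4, (3.6)] when $h>0$. Define $G=G_h(\xi)$ by

$$
G\triangleq\Gamma\quad(h=0);\qquad
G\triangleq\bar Y_0+\sum_{i=1}^n\big[\bar Y_{t_i}-E_{t_{i-1}}\bar Y_{t_i}\big]\quad(h>0).
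$$

The control $-G$ is exactly the direction chosen in [4, (2.6) and (3.9)].

**Lemma 3.2** *We have $\|G-\mathcal L^*r\|\le C\sqrt h\,\|r\|$, and $\|G\|_p\le C\|r\|_p$ for $p=2,4$.*

*Proof.* With $\Gamma$ in place of $G$, these bounds follow from Lemma 2.2, (2.4) and the BDG inequality. It remains to estimate $G-\Gamma$ when $h>0$. By (2.3),

$$G-\Gamma=\sum_{i=1}^n\big[D_i-E_{t_{i-1}}D_i\big],\qquad D_i\triangleq\int_{t_{i-1}}^{t_i}[f_2\bar Y_{\pi(t)}+\sigma_2\tilde Z_t]\,dt .$$

The summands are orthogonal, so $\|G-\Gamma\|^2\le\sum_i\|D_i\|^2\le Ch\|r\|^2$ by (2.4).

Next, (2.4) also gives $\|\sum_i|D_i|\,\|_4\le C\|r\|_4$. For $\zeta\in L^{4/3}$, the Hölder and Doob inequalities show that

$$E\Big\{\zeta\sum_iE_{t_{i-1}}D_i\Big\}=E\Big\{\sum_iD_i\,E_{t_{i-1}}\zeta\Big\}\le4\Big\|\sum_i|D_i|\Big\|_4\|\zeta\|_{4/3}.$$

Hence $\|G-\Gamma\|_4\le C\|r\|_4$. ■

**Lemma 3.3** *After decreasing $h_0$ if necessary, there is a constant $C_3\ge1$ with the following property. For $h\le h_0$, $\xi\in L^4$ and $0\le\lambda\le\kappa$, the new residual $\hat r\triangleq R_h(\xi-\lambda G)$ satisfies*

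$$\|\hat r\|_4^4\le(1+C_3\lambda)\|r\|_4^4; \tag{3.4}$$

$$\|\hat r\|\le\Big(1-\frac{\kappa\lambda}2\Big)\|r\|+C_3\lambda^2\|r\|_4^2. \tag{3.5}$$

*Proof.* Denote $\eta\triangleq-\lambda G$, $\Delta X\triangleq X^{\xi+\eta}-X^\xi$ and $\Delta Y\triangleq Y^{\xi+\eta}-Y^\xi$. By Lemmas 2.1 (i) and 3.2,

$$\|\hat r-r\|_p+\|(\Delta X,\Delta Y)\|_{S^p}\le C\|\eta\|_p\le C\lambda\|r\|_p,\qquad p=2,4. \tag{3.6}$$

The case $p=4$ gives (3.4).

By Taylor's formula, $(\Delta X,\Delta Y)$ solves (2.1) with additional terms satisfying

$$|\rho|\le C\big[|\Delta X_\pi|^2+|\Delta Y_\pi|^2+|\Delta X-\Delta X_\pi|+|\Delta Y-\Delta Y_\pi|\big],$$

and $|\hat r-r-(\Delta Y_T-g_1\Delta X_T)|\le C|\Delta X_T|^2$. Thus (2.2), (3.6) and Lemma 2.1 (ii) give

$$\|\hat r-r+\lambda\mathcal LG\|\le C\lambda^2\|r\|_4^2+C\lambda\sqrt h\,\|r\| .$$

By Lemma 3.2 we may replace $G$ by $\mathcal L^*r$ here, at the cost of a larger $C$:

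$$\|\hat r-(I-\lambda\mathcal L\mathcal L^*)r\|\le C\lambda^2\|r\|_4^2+C\lambda\sqrt h\,\|r\| .$$

Choose $h_0$ so that $C\sqrt{h_0}\le\kappa/2$. Then (3.5) follows from (2.8). ■

### 3.3 Iterative Modifications

Fix constants $0<c_1\le\kappa/(4C_3)$ and $C_0\ge c_1C_3/2$. From now on, constants may also depend on these two. Given $\varepsilon\in(0,1]$, set $\xi_0\triangleq0$ and take any $K_0$ with

$$\max\{\sqrt\varepsilon,\|R_h(0)\|_4\}\le K_0\le\max\{1,\|R_h(0)\|_4\}. \tag{3.7}$$

The iteration of [4, (2.23) and (3.32)] is

$$
\lambda_k\triangleq\frac{c_1\varepsilon}{K_k^2};\qquad
\xi_{k+1}\triangleq\xi_k-\lambda_kG_h(\xi_k);\qquad
K_{k+1}^4\triangleq K_k^4+2C_0\varepsilon K_k^2. \tag{3.8}
$$

In [4], $K_0$ is required to be at least $1$ in (2.10), and is later initialized at $\|R_h(0)\|_4$. Condition (3.7) allows the choice $\max\{1,\|R_h(0)\|_4\}$, and also the choice $\|R_h(0)\|_4$ whenever it is at least $\sqrt\varepsilon$.

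**Theorem 3.4** *Let Assumption 1.1 hold. There are constants $C_1,C_2$ such that, for every $\varepsilon\in(0,1]$ and every $h\le h_0$, including $h=0$, the iteration (3.7)–(3.8) satisfies*

$$V_h(\xi_N)\le\varepsilon^2\qquad\text{for some }N\le C_1\varepsilon^{-C_2}.$$

*Proof.* Denote $r_k\triangleq R_h(\xi_k)$. By (3.7), $\lambda_k\le c_1\le\kappa$. By induction, Lemma 3.2 gives $\xi_k\in L^4$, and (3.4) gives $\|r_k\|_4\le K_k$, because

$$(1+C_3\lambda_k)K_k^4=K_k^4+C_3c_1\varepsilon K_k^2\le K_{k+1}^4 .$$

Suppose that $\|r_k\|>\varepsilon$ for all $k<N$. For these $k$,

$$C_3\lambda_k^2\|r_k\|_4^2\le C_3c_1\varepsilon\lambda_k\le\frac{\kappa\lambda_k}4\|r_k\|,$$

so (3.5) yields $\|r_{k+1}\|\le e^{-\kappa\lambda_k/4}\|r_k\|$. Moreover, $K_{k+1}^2\le K_k^2+C_0\varepsilon$, and hence

$$\sum_{k<N}\lambda_k\ge\int_0^N\frac{c_1\varepsilon\,ds}{K_0^2+C_0\varepsilon s}=\frac{c_1}{C_0}\log\Big(1+\frac{C_0\varepsilon N}{K_0^2}\Big).$$

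With $\gamma\triangleq\kappa c_1/(4C_0)$, we conclude that

$$\|r_N\|\le K_0\Big(1+\frac{C_0\varepsilon N}{K_0^2}\Big)^{-\gamma}.$$

By (3.2) and (3.7), $K_0\le C$. So the right side is at most $\varepsilon$ once $N\ge C\varepsilon^{-1-1/\gamma}$. This proves the theorem with $C_2=1+1/\gamma$. ■

The case $h=0$ is [4, Theorem 2.5]. The case $h=T/n$ with $n=\varepsilon^{-2}$ is [4, Theorem 3.5]. There the condition $h\le h_0$ appears as the requirement that $n$ be large, in Lemma 3.3 and in the proof of Lemma 3.4.

## 4 Further Consequences

The proof of Theorem 3.4 did not use the solvability of (1.1). Solvability is known (see [12], [16]), but it also follows from the results above.

**Corollary 4.1** *Under Assumption 1.1, FBSDE (1.1) has a unique solution $(X,Y,Z)\in S^2\times S^2\times H^2$. If $h\le\min\{h_0,T\varepsilon^2\}$, the control $\xi_N=(y_N,z^N)$ of Theorem 3.4 satisfies*

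$$E\Big\{\sup_{t\le T}\big[|X_t-X_t^{\xi_N}|^2+|Y_t-Y_t^{\xi_N}|^2\big]+\int_0^T|Z_t-z^N_t|^2dt\Big\}\le C\varepsilon^2 .$$

*Proof.* For $h=0$, inequality (3.3) gives $\|\xi-\xi^*\|\le C\|R_0(\xi)-R_0(\xi^*)\|$ for all $\xi,\xi^*\in L^2$. So $R_0$ has at most one zero, and every sequence along which $\|R_0\|\to0$ is Cauchy. Theorem 3.4 provides such a sequence. Its limit is a zero of $R_0$, because $R_0$ is Lipschitz on $L^2$ by Lemma 2.1 (i). The error bound now follows from Theorem 3.1. ■

Finally, the implementation in [4, §4] reports the step process $Pz^N$ instead of $z^N$. Here $P$ is the orthogonal projection of $H^2$ onto the adapted processes that are constant on each $[t_i,t_{i+1})$. Since

$$\|Z-Pz^N\|_{H^2}\le\|Z-PZ\|_{H^2}+\|Z-z^N\|_{H^2},$$

Corollary 4.1 remains true with $Pz^N$ in place of $z^N$ whenever $\|Z-PZ\|_{H^2}^2\le Ch$. This regularity property concerns only the true solution, and it holds under the smoothness and nondegeneracy assumptions of [4] (see [12], [15]). It is not used elsewhere in this paper.
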